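# Adaptive cubic regularisation with quasi-Newton updates: gradient-evaluation complexity governed by the nuclear norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\mathcal O(\epsilon^{-3/2})$ bound of Cartis, Gould and Toint for Adaptive Regularisation using Cubics (ARC) assumes an accuracy condition on the approximate Hessians. We give a deterministic quasi-Newton variant that enforces this condition by gradient differences, and we bound the total cost of doing so. Let the objective be bounded below, and let its Hessian be globally Lipschitz continuous with constant $L$ in the operator norm and $L_1$ in the nuclear norm. Using exact function values and gradients only, the method drives the gradient below $\epsilon$ in $\mathcal O(L^{1/6}L_1^{1/3}\epsilon^{-3/2})$ evaluations. This holds for small $\epsilon$ and an initial weight of at most $4L$, up to a lower-order term involving the nuclear norm of the initial Hessian error. The dimension $n$ does not appear: the factor $n^{1/3}$ in the best previous bounds becomes $(L_1/L)^{1/3}\le n^{1/3}$. If the Hessian is Lipschitz continuous and has a known bound in a Schatten $p$-norm, $p<\infty$, we obtain a dimension-free exponent $(7p+2)/(4p+2)<7/4$. When $L$ is known, a randomised variant reaches approximate second-order criticality with high probability at the cost of a logarithmic factor.

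## 1 Introduction

Consider minimizing a smooth, possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ and Hessian $H$. At an iterate $x_k$, the ARC method [5, 6] obtains a step $s_k$ from the model

$$m_k(s)=f(x_k)+s^Tg_k+\tfrac12 s^TBs+\tfrac13\sigma_k\|s\|^3, \tag{1.1}$$

where $g_k=g(x_k)$ and $B$ approximates $H(x_k)$. Extending Nesterov and Polyak [19], Cartis, Gould and Toint [6, Corollary 5.3] showed that $\mathcal O(\epsilon^{-3/2})$ iterations give $\|g\|\le\epsilon$ when $H$ is $L$-Lipschitz continuous. This order cannot be improved in a dimension-free way [4]. Their theorem requires the condition AM.4,

$$\|(H(x_k)-B)s_k\|\le C\|s_k\|^2, \tag{1.2}$$

and they leave open whether quasi-Newton methods can be guaranteed to satisfy it.

The cost of doing without Hessians has since been studied closely. Write $\Delta=f(x_0)-f_{\rm low}$, where $f_{\rm low}$ is a lower bound on $f$. If $g$ is also Lipschitz continuous, $\mathcal O(\epsilon^{-7/4})$ gradients suffice [3, 13], and this is optimal in high dimension [24]. Better powers of $\epsilon$ have come with powers of $n$: the orders are $n^{1/2}\epsilon^{-3/2}$ for lazily updated Hessians [8, 9] and $n^{1/4}\epsilon^{-13/8}$ for an online quasi-Newton method [11]. Adil, Bullins, Sidford and Zhang [1] obtained

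$$n+n^{1/3}\Delta L^{1/2}\epsilon^{-3/2} \tag{1.3}$$

up to logarithms. Mokhtari and Patitucci [16] reached the order $n^{1/3}\epsilon^{-3/2}$ without logarithms, with refinements for structured Hessians, and Wu et al. [23] report matching lower bounds. Liu et al. [14] exploit bounds on Schatten norms of the Hessian itself.

We show that the relevant quantity is the rate at which the Hessian *changes* in the nuclear norm. Let $L_1$ be that rate, so that $L\le L_1\le nL$ for the smallest constants. Starting from $B=0$, with $\sigma_0\le4L$ and $\epsilon^3\le\sigma_0\Delta^2$, our method needs

$$\mathcal O\Big(\Delta L^{1/6}L_1^{1/3}\epsilon^{-3/2}+\Delta^{2/3}L^{1/6}\|H(x_0)\|_1^{1/3}\epsilon^{-7/6}\Big) \tag{1.4}$$

gradient evaluations, where $\|\cdot\|_1$ is the nuclear norm and the hidden constant is absolute (Corollary 4.2). A different initialization replaces the second term by $n$. The resulting bound is never of larger order than (1.3), and its leading term is smaller by the factor $(nL/L_1)^{1/3}$. The method needs none of $L$, $L_1$ and $\Delta$.

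Every cubic step satisfies (1.2). This answers the question in [6] for updates that may take additional gradient differences. We do not assume that $g$ is Lipschitz continuous or that the matrices $B$ are bounded. An external Hessian approximation may also be supplied; if it is exact, we recover the dimension-free order of [6].

Several ingredients are known. The update is Powell's symmetric Broyden formula [20], and our accounting follows the bounded deterioration principle [2]. Updates along selected directions, analysed through a trace, appear in [21]. The inner recursion is that of Monteiro and Svaiter [17], and Jiang and Mokhtari [10] combined it with quasi-Newton learning from rejected steps. Running a convex method until nonconvexity is detected comes from [3], and averaging to obtain a small gradient from [13, 15]. To our knowledge, the new elements are a second difference along the secant *residual*, which reduces every Schatten norm of the error by a definite amount (Lemma 2.2), and the resulting bound on the inner iterations (Lemma 3.2).

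Section 2 describes the algorithm, and §3 analyses its inner and outer iterations. The first- and second-order bounds are derived in §4, and §5 concludes.

## 2 A quasi-Newton cubic regularisation framework

### 2.1 Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms. For $1\le p<\infty$, $\|X\|_p$ is the $\ell_p$-norm of the singular values of $X$. Thus $\|X\|\le\|X\|_p\le\|X\|_1$, and $\|X\|_2$ is the Frobenius norm. Evaluations and arithmetic are exact. Throughout, we assume

**AF** $\quad f\in C^2(\mathbb R^n)$, $\;f\ge f_{\rm low}$, and $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.

The user may supply a symmetric matrix $A(x)$, such as a Gauss–Newton term, in the manner of structured secant methods [7]. The choice $A\equiv0$ gives a method without second derivatives. We do not require $A$ to be accurate, only that

**AS.p** $\quad\|(H-A)(x)-(H-A)(y)\|_p\le L_p\|x-y\|$ for all $x,y$.

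If $A\equiv0$, then AF implies AS.p with $L_p\le n^{1/p}L$.

### 2.2 Probing the Hessian

Iteration $k$ uses the quantities

$$r_k=\sqrt{\epsilon/(10\sigma_k)},\qquad \delta_k=\sigma_kr_k=\epsilon/(10r_k). \tag{2.1}$$

It maintains a symmetric matrix $B$ and a subspace $\mathcal V$, which start as $B_k$ and $\{0\}$. These change only through the following operation, in which $\omega\in(0,1]$ is a fixed parameter.

> **Probing a vector $b$.** If $b\in\mathcal V$, do nothing. Otherwise let $Q$ be the orthogonal projector onto $\mathcal V^\perp$, and set $j=\dim\mathcal V+1$,
> $$v=\frac{Qb}{\|Qb\|},\qquad h=\frac{\omega r_k}{2j^2},\qquad c=Q\Big(\frac{g(x_k+hv)-g_k}{h}-Bv\Big).$$
> Replace $B$ by $B+cv^T+vc^T-(v^Tc)vv^T$, and add $v$ to $\mathcal V$.

A probe costs at most one gradient evaluation. The next lemma shows that all the probes of an iteration are exact for a single matrix close to $H(x_k)$.

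**Lemma 2.1.** Let AF hold. There is a symmetric matrix $\tilde H_k$ such that

$$\|\tilde H_k-H(x_k)\|_1\le L\omega r_k \tag{2.2}$$

and, at every moment of iteration $k$,

$$\tilde H_k-B=Q(\tilde H_k-\hat B)Q. \tag{2.3}$$

Here $Q$ projects onto the current $\mathcal V^\perp$, and $\hat B$ is any earlier value of $B$ in that iteration. In particular, $Bs=\tilde H_ks$ for all $s\in\mathcal V$.

*Proof.* Let $v_1,v_2,\ldots$ be the at most $n$ orthonormal vectors added to $\mathcal V$. Let $h_j$ be their difference intervals, and let $Q_j$ project onto $\{v_1,\ldots,v_j\}^\perp$, with $Q_0=I$. Define

$$\zeta_j=Q_{j-1}\Big(\frac{g(x_k+h_jv_j)-g_k}{h_j}-H(x_k)v_j\Big),\qquad \Xi_j=\zeta_jv_j^T+v_j\zeta_j^T-(v_j^T\zeta_j)v_jv_j^T,$$

and set $\tilde H_k=H(x_k)+\sum_j\Xi_j$. By AF, $\|\Xi_j\|_1\le2\|\zeta_j\|\le Lh_j$. Since $\sum_jh_j\le\omega r_k$, we obtain (2.2).

We have $\Xi_jv_j=\zeta_j$. Also $\Xi_iv_j=0$ for $i>j$, while $\Xi_iv_j$ is a multiple of $v_i$ for $i<j$. Hence the vector $c$ of the $j$th update is $Q_{j-1}Ev_j$, where $E=\tilde H_k-B$ just before that update.

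Suppose that $E=Q_{j-1}EQ_{j-1}$, which is true for $j=1$. Then $c=Ev_j$, and the update turns $E$ into $(I-v_jv_j^T)E(I-v_jv_j^T)=Q_jEQ_j$. Induction and the nesting of the projectors give (2.3). □

By (2.3), the Schatten norms of $\tilde H_k-B$ never increase within an iteration. Probing a direction $d$ on which the error $E$ is large need not reduce them much. Probing $Ed$ does.

**Lemma 2.2.** Let $E$ be symmetric, $d\ne0$ and $1\le p<\infty$. If $Q$ is an orthogonal projector with $QEd=0$, then

$$\|QEQ\|_p^p\le\|E\|_p^p-\big(\|Ed\|/\|d\|\big)^p. \tag{2.4}$$

*Proof.* We may assume $\|d\|=1$ and $Ed\ne0$. Let $\hat w=Ed/\|Ed\|$ and $|E|=(E^2)^{1/2}$. Choose an orthonormal basis $\{u_i\}$ of the range of $Q$ consisting of eigenvectors of $QEQ$. All $u_i$ are orthogonal to $\hat w$, so Jensen's inequality gives

$$\|QEQ\|_p^p=\sum_i|u_i^TEu_i|^p\le\sum_iu_i^T|E|^pu_i\le\|E\|_p^p-\hat w^T|E|^p\hat w.$$

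A second application gives $d^T|E|^{p+2}d\ge(d^TE^2d)^{(p+2)/2}$. Therefore
$$\hat w^T|E|^p\hat w=\frac{d^T|E|^{p+2}d}{d^TE^2d}\ge\|Ed\|^p. \qquad\square$$

### 2.3 The algorithmic framework

As in [6], the model is minimized over growing subspaces. We use the following facts.

**Lemma 2.3** ([5, Theorem 3.1], [6, Lemmas 4.1 and 4.2]). Let $s$ globally minimize (1.1) over a subspace with orthonormal basis matrix $U$, and let $\lambda=\sigma_k\|s\|$. Then

$$U^TBU+\lambda I\succeq0,\qquad (U^TBU+\lambda I)U^Ts=-U^Tg_k,\qquad f(x_k)-m_k(s)\ge\tfrac16\sigma_k\|s\|^3.$$

The subspaces are generated by an accelerated proximal recursion. It returns either a *long* step, which is an ordinary ARC step, or a *short* step, which is an attempt to terminate.

> **Algorithm 2.1: Step calculation.**
> Set $B=B_k$, $\mathcal V=\{0\}$, $u=\bar u=z=0$ and $\Gamma=0$. For trials $t=1,2,\ldots$:
>
> 1. Choose $\mu\in[\delta_kt^2/64,\ \delta_kt^2/32]$ such that $B+(2\delta_k+\mu)I$ is nonsingular. Let $a>0$ solve $\mu a^2=\Gamma+a$. Set
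> $$y=\frac{\Gamma u+az}{\Gamma+a},\qquad d=-\big(B+(2\delta_k+\mu)I\big)^{-1}\big(g_k+(B+2\delta_kI)y\big).$$
> 2. Set $\hat B=B$. Probe $d$, set $w=(B-\hat B)d$, and then probe $w$.
> 3. If $\|w\|>\mu\|d\|$, the trial is *rejected*. Otherwise it is *accepted*, and we set, in this order,
> $$u\leftarrow y+d,\quad z\leftarrow z-a(w-\mu d),\quad \bar u\leftarrow\frac{\Gamma\bar u+au}{\Gamma+a},\quad\Gamma\leftarrow\Gamma+a.$$
> 4. Compute a global minimizer $s^c$ of $m_k$ over $\mathcal V$, using the current $B$. If $\|s^c\|\ge r_k$, return the long step $s_k=s^c$. Otherwise, if $\Gamma\ge2/\delta_k$, return the short step $s_k=\bar u$.

> **Algorithm 2.2: Quasi-Newton ARC.**
> Given $x_0$, a symmetric $B_0$, $\sigma_0>0$, $\omega\in(0,1]$ and $\epsilon>0$, for $k=0,1,\ldots$:
>
> 1. Compute $s_k$ by Algorithm 2.1, and let $B_k^+$ be the final value of $B$. Evaluate $f$ and $g$ at $x_k+s_k$.
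> 2. If $s_k$ is short and $\|g(x_k+s_k)\|\le\epsilon$, terminate with $x_k+s_k$.
> 3. If $s_k$ is long and $f(x_k)-f(x_k+s_k)\ge\frac12\big(f(x_k)-m_k(s_k)\big)$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and choose $\sigma_{k+1}\in[\sigma_k/2,\sigma_k]$. Otherwise it is *unsuccessful*: set $x_{k+1}=x_k$ and $\sigma_{k+1}=2\sigma_k$.
> 4. Set $B_{k+1}=B_k^++A(x_{k+1})-A(x_k)$.

A long step lies in $\mathcal V$ and has norm at least $r_k$. Lemma 2.1 therefore gives

$$\|(H(x_k)-B_k^+)s_k\|\le Lr_k\|s_k\|\le L\|s_k\|^2, \tag{2.5}$$

which is (1.2) with $C=L$.

## 3 Some complexity properties

### 3.1 The inner iterations

We first show that a short step nearly solves the Newton equation.

**Lemma 3.1.** Let AF hold. Every short step satisfies

$$\|s_k\|\le2r_k\qquad\text{and}\qquad\|g_k+\tilde H_ks_k\|\le\epsilon/2. \tag{3.1}$$

*Proof.* Drop the index $k$, and define

$$\phi(s)=g^Ts+\tfrac12s^T\tilde Hs+\delta\|s\|^2.$$

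Since $d$ and $w$ are probed, induction shows that $u$, $\bar u$, $z$ and $y$ belong to $\mathcal V$ when they are formed. By Lemma 2.1, $\hat By=\tilde Hy$ and $w=(\tilde H-\hat B)d$. The definition of $d$ then gives

$$G\stackrel{\rm def}{=}\nabla\phi(y+d)=w-\mu d.$$

On an accepted trial, $\|G+\mu d\|\le\mu\|d\|$, that is,

$$G^Td+\|G\|^2/(2\mu)\le0. \tag{3.2}$$

Now let $\mathcal V$ be the final subspace, with orthonormal basis matrix $U$. As the step is short, $\lambda=\sigma\|s^c\|<\delta$. By Lemma 2.3, $\phi$ is $\delta$-strongly convex on $\mathcal V$. Its minimizer $s^*$ over $\mathcal V$ satisfies

$$U^Ts^*=(U^T\tilde HU+2\delta I)^{-1}(U^T\tilde HU+\lambda I)\,U^Ts^c,$$

and so $\|s^*\|\le\|s^c\|<r$.

Consider $\Psi=\Gamma(\phi(u)-\phi(s^*))+\frac12\|z-s^*\|^2$. It is unchanged by rejected trials. On an accepted trial, write $u^+=y+d$. By convexity on $\mathcal V$, the change in $\Psi$ is at most

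$$\Gamma G^T(u^+-u)+aG^T(u^+-s^*)-aG^T(z-s^*)+\tfrac12a^2\|G\|^2=(\Gamma+a)\Big(G^Td+\frac{\|G\|^2}{2\mu}\Big).$$

This is nonpositive by (3.2). Initially $\Psi=\frac12\|s^*\|^2$, so at the end $\|z-s^*\|\le\|s^*\|$ and $\|z\|\le2r$.

The vector $-z$ is the sum of the terms $aG$ over the accepted trials. Since $\nabla\phi$ is affine, $z=-\Gamma\nabla\phi(\bar u)$. Hence
$$\|\nabla\phi(\bar u)\|\le2r/\Gamma\le\delta r.$$
Strong convexity on $\mathcal V$ gives $\|\bar u-s^*\|\le r$, so $\|\bar u\|\le2r$. Finally,
$$\|g+\tilde H\bar u\|\le\delta r+2\delta\|\bar u\|\le5\delta r=\epsilon/2. \qquad\square$$

Next we show that an iteration can be expensive only if it improves $B$ substantially. Fix $p$ and define

$$e_k=\|\tilde H_k-B_k\|_p,\quad e_k^+=\|\tilde H_k-B_k^+\|_p,\quad \theta_k=e_k^p-(e_k^+)^p,\quad\beta_k=\big(\theta_k/\delta_k^p\big)^{1/(2p+1)}. \tag{3.3}$$

**Lemma 3.2.** Let AF hold. Algorithm 2.1 returns after at most $1+24\beta_k$ trials.

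*Proof.* An accepted trial increases $\sqrt\Gamma$ by at least $a/(2\sqrt{\Gamma+a})=1/(2\sqrt\mu)$. If at least half of the first $t$ trials are accepted, then

$$\sqrt\Gamma\ge\frac t2\cdot\frac{\sqrt{32}}{2t\sqrt{\delta_k}}=\sqrt{2/\delta_k},$$

and the algorithm returns by trial $t$. Thus, if trial $N\ge2$ is reached, the number $J$ of earlier rejected trials is at least $(N-1)/2$.

Consider a rejected trial $t$, and let $E=\tilde H_k-\hat B$. Then $w=Ed$ is probed and $\|w\|>\mu\|d\|$. By (2.3) and Lemma 2.2, this trial reduces $\|\tilde H_k-B\|_p^p$ by at least $\mu^p\ge(\delta_kt^2/64)^p$. The total reduction cannot exceed $e_k^p$, so the loop is finite, and

$$\theta_k\ge\Big(\frac{\delta_k}{64}\Big)^p\sum_{i=1}^Ji^{2p}\ge\Big(\frac{\delta_k}{64}\Big)^p\frac{J^{2p+1}}{2p+1}. \tag{3.4}$$

Since $(2p+1)^{1/(2p+1)}\le3/2$ and $64^{p/(2p+1)}\le8$, we deduce $J\le12\beta_k$. Hence $N\le1+24\beta_k$. □

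### 3.2 The outer iterations

Define

$$\bar\sigma=\max(\sigma_0,4L),\qquad r_{\min}=\sqrt{\epsilon/(10\bar\sigma)},\qquad R=4r_0+300\Delta/\epsilon. \tag{3.5}$$

**Lemma 3.3.** Let AF hold. No iteration with $\sigma_k\ge2L$ is unsuccessful. Consequently $\sigma_k\le\bar\sigma$ and $r_k\ge r_{\min}$ for all $k$.

*Proof.* Let $\sigma_k\ge2L$. For a long step, Taylor's theorem and (2.5) give

$$f(x_k+s_k)-m_k(s_k)\le\big(\tfrac16L+\tfrac12L-\tfrac13\sigma_k\big)\|s_k\|^3\le0,$$

so the iteration is successful. For a short step, (2.2) and (3.1) give

$$\|g(x_k+s_k)\|\le\tfrac12\epsilon+Lr_k\|s_k\|+\tfrac12L\|s_k\|^2\le\tfrac12\epsilon+4Lr_k^2\le\epsilon,$$

so the algorithm terminates. Thus $\sigma_k$ is doubled only when it is below $2L$. □

**Lemma 3.4.** Let AF hold. Summing over all iterations,

$$\sum_k\|x_{k+1}-x_k\|\le120\Delta/\epsilon\qquad\text{and}\qquad\sum_kr_k\le R. \tag{3.6}$$

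In particular, Algorithm 2.2 terminates after at most $R/r_{\min}$ iterations.

*Proof.* By Lemma 2.3, a successful iteration reduces $f$ by at least
$$\sigma_k\|s_k\|^3/12\ge\sigma_kr_k^2\|s_k\|/12=\epsilon\|s_k\|/120.$$
This proves the first bound.

Let $T=\sum_{k\le K}r_k$, and let $S$ be the sum of $r_k$ over the successful $k<K$. Then $S\le120\Delta/\epsilon$. We have $r_{k+1}\le\sqrt2\,r_k$ after a successful iteration and $r_{k+1}=r_k/\sqrt2$ after an unsuccessful one. Hence
$$T\le r_0+\sqrt2\,S+(T-S)/\sqrt2,$$
which gives $T\le4r_0+\frac52S\le R$. The last claim follows from $r_k\ge r_{\min}$. □

The total improvement in $B$ is limited by the initial error and the distance travelled. Let

$$E_p=\|H(x_0)-B_0\|_p,\qquad W=E_p+(2L+L_p)R. \tag{3.7}$$

**Lemma 3.5.** Let AF and AS.p hold. Then $\sum_k\theta_k\le W^p$.

*Proof.* Step 4 of Algorithm 2.2, AS.p and (2.2) imply $e_0\le E_p+Lr_0$ and

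$$e_{k+1}\le e_k^++b_k,\qquad b_k\stackrel{\rm def}{=}L(r_k+r_{k+1})+L_p\|x_{k+1}-x_k\|. \tag{3.8}$$

Let $W_k=e_0+\sum_{i<k}b_i$, so that $W_k\le W$ by (3.6). We claim that

$$(e_k^+)^p+\sum_{i\le k}\theta_i\le W_k^p.$$

Equality holds for $k=0$. If the claim holds for $k$, then $e_k^+\le W_k$, and convexity of $\xi\mapsto\xi^p$ gives

$$e_{k+1}^p-(e_k^+)^p\le(W_k+b_k)^p-W_k^p.$$

Adding this to the claim for $k$, and using $e_{k+1}^p=(e_{k+1}^+)^p+\theta_{k+1}$, proves it for $k+1$. □

## 4 Evaluation complexity bounds

### 4.1 A worst-case bound for approximate first-order optimality

We now combine the inner and outer estimates.

**Theorem 4.1.** Let AF and AS.p hold for some $p\in[1,\infty)$, and let $\epsilon>0$. With the notation of (3.5) and (3.7), define

$$Z=\frac R{r_{\min}}+24\Big(\frac{10R^2W}{\epsilon\,r_{\min}}\Big)^{p/(2p+1)}. \tag{4.1}$$

Algorithm 2.2 returns a point with $\|g\|\le\epsilon$ after at most $1+R/r_{\min}$ evaluations of each of $f$ and $A$, and at most $1+3Z$ evaluations of $g$.

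*Proof.* Termination and the first count follow from Lemma 3.4. By (2.1) and (3.6),

$$\sum_k\delta_k^{-1/2}=\sqrt{10/\epsilon}\,\sum_k\sqrt{r_k}\le R\sqrt{10/(\epsilon r_{\min})}.$$

Hölder's inequality then gives

$$\sum_k\beta_k\le\Big(\sum_k\delta_k^{-1/2}\Big)^{\frac{2p}{2p+1}}\Big(\sum_k\theta_k\Big)^{\frac1{2p+1}}\le\Big(\frac{10R^2}{\epsilon r_{\min}}\Big)^{\frac p{2p+1}}\Big(\sum_k\theta_k\Big)^{\frac1{2p+1}}. \tag{4.2}$$

With Lemmas 3.4 and 3.5, this yields

$$\sum_k(1+24\beta_k)\le Z. \tag{4.3}$$

Iteration $k$ uses at most two gradients per trial and one more at $x_k+s_k$. By Lemma 3.2, this is at most $3(1+24\beta_k)$. Adding the evaluation at $x_0$ completes the proof. □

The algorithm does not use $p$, so the theorem holds for all admissible $p$ at once. The case $p=1$ is our main result.

**Corollary 4.2.** Let AF and AS.1 hold, and let $\epsilon^3\le\sigma_0\Delta^2$. Algorithm 2.2 returns a point with $\|g\|\le\epsilon$ after $\mathcal O(\Delta\bar\sigma^{1/2}\epsilon^{-3/2})$ function evaluations and

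$$\mathcal O\Big(\Delta\big(\bar\sigma^{1/2}+\bar\sigma^{1/6}L_1^{1/3}\big)\epsilon^{-3/2}+\Delta^{2/3}\bar\sigma^{1/6}E_1^{1/3}\epsilon^{-7/6}\Big) \tag{4.4}$$

gradient evaluations. The hidden constants are absolute. If $B_0$ is obtained by probing a basis of $\mathbb R^n$ at $x_0$, the last term of (4.4) may be replaced by $n$.

*Proof.* The condition on $\epsilon$ gives $r_0\le\Delta/\epsilon$, so $R\le304\Delta/\epsilon$. It also gives $\Delta\bar\sigma^{1/2}\epsilon^{-3/2}\ge1$. Substitute into (4.1) with $p=1$, and use $L\le\bar\sigma$ and the subadditivity of the cube root.

Probing a basis costs $n$ gradients and gives $E_1\le Lr_0\le LR$ by Lemma 2.1. The term involving $E_1$ is then absorbed by the first term. □

For $A\equiv0$, $B_0=0$ and $\sigma_0\le4L$, the bound (4.4) is (1.4). For $A=H$ and $B_0=H(x_0)$, we have $L_1=E_1=0$, and (4.4) has the order in $\epsilon$ of [6, Corollary 5.3], with no dependence on $n$.

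As an illustration, consider

$$f(x)=\frac1m\sum_{i=1}^m\varphi_i(a_i^Tx),$$

where $\|a_i\|\le1$, $\varphi_i\ge0$, $|\varphi_i''|\le1$, and each $\varphi_i''$ is 1-Lipschitz continuous. Since $\|a_ia_i^T\|_1\le1$, we may take $L=L_1=1$, and $E_1\le1$ for $B_0=0$. Hence $\mathcal O(\epsilon^{-3/2})$ gradients suffice for fixed $\Delta$ and $\sigma_0$, whatever $n$ and $m$. The method is not told this structure.

### 4.2 Bounds under weaker Schatten norms

For $p>1$ and $\epsilon\le1$, Theorem 4.1 gives $\mathcal O(\epsilon^{-9p/(4p+2)})$ gradients, with a constant depending only on $\Delta$, $L$, $L_p$, $E_p$ and $\sigma_0$. As $p\to\infty$, the exponent tends to $9/4$, which is the exponent obtained in [1] from a single Hessian evaluation. A bound on $H-A$ allows us to do better.

**Corollary 4.3.** Let AF and AS.p hold, and let $\|H(x)-A(x)\|_p\le\tau$ for all $x$, where $p$ and $\tau$ are known. Run Algorithm 2.2 with $B_0=A(x_0)$ and $\sigma_k\ge\sigma_0$. After Step 4, reset $B_{k+1}$ to $A(x_{k+1})$ whenever $\|B_{k+1}-A(x_{k+1})\|_p>2\tau$. Then, for $\epsilon\le1$, a point with $\|g\|\le\epsilon$ is returned after

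$$\mathcal O\big(\epsilon^{-(7p+2)/(4p+2)}\big)$$

gradient evaluations. The constant depends only on $\Delta$, $L$, $L_p$, $\tau$, $\sigma_0$ and $p$.

*Proof.* Lemmas 3.1–3.4 hold for any choice of the matrices $B_k$. The error $\|H(x_{k+1})-B_{k+1}\|_p$ exceeds $\tau$ just before a reset and is at most $\tau$ after it. Hence (3.8) remains valid. Moreover $\|H(x_k)-B_k\|_p\le3\tau$ for all $k$, so $e_k\le\bar\tau\stackrel{\rm def}{=}3\tau+Lr_0$.

It follows that $e_{k+1}^p-(e_k^+)^p\le p\bar\tau^{p-1}b_k$. Summing,

$$\sum_k\theta_k\le e_0^p+p\bar\tau^{p-1}\sum_kb_k\le p\bar\tau^{p-1}W=\mathcal O(\epsilon^{-1}).$$

Also $R^2/(\epsilon r_{\min})=\mathcal O(\epsilon^{-7/2})$. Thus (4.2) gives $\sum_k\beta_k=\mathcal O(\epsilon^{-(7p+2)/(4p+2)})$. The number of iterations is $\mathcal O(\epsilon^{-3/2})$, which is of no larger order. □

The exponent is $3/2$ for the nuclear norm, $8/5$ for the Frobenius norm, and below $7/4$ for every finite $p$. This is consistent with the lower bound of [24], which concerns a class defined by operator norms.

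### 4.3 A bound for approximate first- and second-order optimality

The second-order guarantee of [6, Corollary 5.5] concerns the subspaces of minimization. We obtain one on all of $\mathbb R^n$ by adding random probes. The test below combines the power and Lanczos methods with a random start, as analysed in [12]. We give a direct proof because the difference errors depend on the random vector.

> **Algorithm 4.1: Curvature test** (with an integer parameter $q\ge1$).
> Whenever Algorithm 2.1 is about to return a short step, perform the following for stages $t=1,2,\ldots$:
>
> 1. Set $\nu=20\delta_kt^2$ and $\hat B=B$. Draw $w_0$ uniformly from the unit sphere. For $i=0,\ldots,q-1$, probe $w_i$ and set $w_{i+1}=(B-\hat B)w_i$. Then probe $w_q$.
> 2. If $\|w_q\|>\nu\|w_{q-1}\|$, go to the next stage.
> 3. Set $M=I+|\hat B|/\nu$ and $z_0=w_0$. For $i=0,\ldots,6qt$, probe $M^{-1/2}z_i$ and set $z_{i+1}=M^{-1/2}BM^{-1/2}z_i$.
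> 4. Recompute $s^c$. If $\|s^c\|\ge r_k$, return it as a long step. Otherwise return the original short step.

These probes count as part of iteration $k$ in Lemma 2.1 and in (3.3).

**Theorem 4.4.** Let AF and AS.p hold. Run Algorithm 2.2 with the curvature test, with $\omega=2^{-q}$, and with $\sigma_k=\sigma_0\ge2L$ for all $k$. It returns a point $x$ with $\|g(x)\|\le\epsilon$ after at most $1+12qZ$ gradient evaluations, where $Z$ is defined in (4.1). With probability at least $1-4\sqrt n\,Z\,2^{-q}$, this point also satisfies

$$\lambda_{\min}(H(x))\ge-7\sqrt{\sigma_0\epsilon}. \tag{4.5}$$

*Proof.* The additional probes preserve (2.5) and (3.1), so the results of §3 and (4.3) still hold. By Lemma 3.3, no iteration is unsuccessful, and a constant weight is admissible.

*The count.* Suppose a test has $N'$ stages. By Lemma 2.2 with $d=w_{q-1}$, each stage $t<N'$ reduces $\|\tilde H_k-B\|_p^p$ by at least $\nu^p$. As in (3.4), $N'\le1+12\beta_k$. The test makes at most $(q+1)N'+6qN'+1\le9qN'$ probes. Iteration $k$ therefore costs at most $12q(1+24\beta_k)$ gradients. By (4.3), the stated count follows, and at most $Z$ random vectors are drawn.

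*A good event.* Consider any stage. Drop the index $k$, write $H=H(x_k)$ and $M=I+|\hat B|/\nu$, and let

$$X=H-\hat B,\qquad Y=M^{-1/2}HM^{-1/2}.$$

Both matrices are determined before $w_0$ is drawn. Fix a unit eigenvector of $X$ for an eigenvalue of largest modulus, and one of $Y$ for its smallest eigenvalue.

For a fixed unit vector $v$ and $\alpha\le1$, we have $\mathbb P(|v^Tw_0|<\alpha)\le\alpha\sqrt n$. Hence, with probability at least $1-4\sqrt nZ\omega$, both chosen eigenvectors satisfy $|v^Tw_0|\ge2\omega$ in every stage. We assume this from now on.

Define $\tilde X$ and $\tilde Y$ by replacing $H$ with $\tilde H$. By (2.2), they differ from $X$ and $Y$ by at most $L\omega r\le\omega\delta/2$ in norm. Let $(\lambda,v)$ be either chosen eigenpair. Let $\Pi$ be the spectral projector of the corresponding perturbed matrix for the interval $[\lambda-\delta/2,\lambda+\delta/2]$. Then $\|(I-\Pi)v\|\le\omega$, and therefore

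$$\|\Pi w_0\|\ge\omega. \tag{4.6}$$

*The last stage of a test.* We have $w_i=\tilde X^iw_0$, so $\|w_i\|^2\le\|w_{i-1}\|\,\|w_{i+1}\|$. Since $\|w_q\|\le\nu\|w_{q-1}\|$, it follows that $\|w_q\|\le\nu^q$. On the other hand, (4.6) gives
$$\|w_q\|\ge2^{-q}\max(0,\|X\|-\delta/2)^q.$$
Thus $\|X\|\le2\nu+\delta/2$, and both $\|X\|$ and $\|\tilde X\|$ are at most $3\nu$. As $\|M^{-1/2}\hat BM^{-1/2}\|\le\nu$, we also have $\|\tilde Y\|\le4\nu$.

Suppose now that $Hv=-\kappa v$ with $\|v\|=1$ and $\kappa\ge20\delta$. Then $\|\hat Bv\|\le\kappa+3\nu$, so $v^TMv\le4+\kappa/\nu$. Consequently

$$\lambda_{\min}(Y)\le-\frac{\kappa}{4+\kappa/\nu}\le-4\delta.$$

By (4.6), $w_0$ has a component of norm at least $\omega$ in the eigenspaces of $\tilde Y$ with eigenvalues at most $-7\delta/2$.

Let $\ell=6qt$ and $\Lambda=81\delta t^2\ge4\nu+\delta$. With $U_{2\ell}$ the Chebyshev polynomial of the second kind, define

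$$\psi(\lambda)=U_{2\ell}\Big(\sqrt{1-(\lambda+\delta)/\Lambda}\Big).$$

This is a polynomial of degree $\ell$ in $\lambda$, and

$$(\lambda+\delta)\psi(\lambda)^2=\begin{cases}\Lambda\sin^2((2\ell+1)\vartheta)&\text{if }\lambda+\delta=\Lambda\sin^2\vartheta,\\ -\Lambda\sinh^2((2\ell+1)\vartheta)&\text{if }\lambda+\delta=-\Lambda\sinh^2\vartheta.\end{cases}$$

For $\lambda\le-7\delta/2$, we have $\sinh^2\vartheta\ge5/(162t^2)$, so $|\vartheta|\ge1/(6t)$. Therefore $u=\psi(\tilde Y)w_0$ satisfies

$$u^T(\tilde Y+\delta I)u\le\Lambda\big(1-4^{-q}\sinh^2(2q)\big)<0.$$

Since $z_i=\tilde Y^iw_0$, the vector $b=M^{-1/2}u$ lies in $\mathcal V$. It satisfies
$$b^TBb<-\delta\,b^TMb\le-\delta\|b\|^2.$$
By Lemma 2.3, $\sigma_0\|s^c\|>\delta$, so the test returns a long step.

The final step is short, so $\lambda_{\min}(H(x_k))>-20\delta$ at the last iteration. By (3.1) and AF,
$$\lambda_{\min}(H(x_k+s_k))\ge-20\delta-2Lr\ge-21\delta.$$
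Since $\delta=\sqrt{\sigma_0\epsilon/10}$, this implies (4.5). □

Given tolerances $\epsilon_g,\epsilon_H\le1$ and a failure probability $\xi\in(0,1)$, take $\epsilon=\min(\epsilon_g,\epsilon_H^2/(49\sigma_0))$ and $q=\lceil\log_2(4\sqrt nZ/\xi)\rceil$. Any upper bound on $Z$ may be used to choose $q$. Under AS.1, the theorem then gives $\|g\|\le\epsilon_g$ and $\lambda_{\min}(H)\ge-\epsilon_H$, with probability at least $1-\xi$, in

$$\mathcal O\big(q\max(\epsilon_g^{-3/2},\epsilon_H^{-3})\big)$$

gradient evaluations. For fixed $\Delta$, $L$, $L_1$, $E_1$ and $\sigma_0$, the dimension enters only through the logarithm in $q$.

## 5 Conclusions

We have shown that the Hessian accuracy assumed in the ARC complexity theorem can be enforced from gradients alone. For objectives that are bounded below and have a Lipschitz Hessian, the cost relative to the $\mathcal O(\Delta L^{1/2}\epsilon^{-3/2})$ bound with exact Hessians is a factor of order $(L_1/L)^{1/3}$, apart from initialization. When $L_1$ and the nuclear norm of the initial error do not grow with the dimension, neither does the bound.

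Our estimates count evaluations only. Each trial involves a dense linear system, and the effect of rounding errors on the differences is not analysed. When $L_1$ is of order $nL$, we match (1.3) but do not improve its order, and we have not proved lower bounds in terms of $L_p$. It also remains open whether the same complexity is attainable by a pure secant method that evaluates the gradient only at its iterates.

## References

[1] D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

[2] C. G. Broyden, J. E. Dennis and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *Journal of the Institute of Mathematics and its Applications*, 12, 1973.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

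[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. *Mathematical Programming*, 127, 2011.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. *Mathematical Programming*, 130, 2011.

[7] J. E. Dennis, D. M. Gay and R. E. Welsch. An adaptive nonlinear least-squares algorithm. *ACM Transactions on Mathematical Software*, 7, 1981.

[8] N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[9] N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

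[10] R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. *NeurIPS*, 2023.

[11] R. Jiang, A. Mokhtari and F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. *STOC*, 2025.

[12] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13, 1992.

[13] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $\mathcal O(\epsilon^{-7/4})$ complexity. *Journal of Machine Learning Research*, 24, 2023.

[14] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

[15] N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Mathematical Programming*, 212, 2025.

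[16] A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[17] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

[18] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004. (Background on accelerated recursions.)

[19] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.

[20] M. J. D. Powell. A new algorithm for unconstrained optimization. In *Nonlinear Programming*, Academic Press, 1970.

[21] A. Rodomanov and Yu. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 31, 2021.

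[22] R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983. (Block form of the update in §2.2.)

[23] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

[24] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
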